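\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Lem}{Lemma}
\newtheorem{Theo}{Theorem}
\newtheorem{Coro}{Corollary}
\theoremstyle{definition}
\newtheorem{Exa}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\hD}{\widehat{\mathcal{D}}}
\newcommand{\hf}{\widehat{f}_{n,h}}

\title{Uniform-in-bandwidth consistency for kernel estimators\\ of divergence measures: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Dhaker, Ngom, Mendy and Deme on the almost sure rate, uniform in the bandwidth, of kernel plug-in estimators of the R\'enyi and Tsallis divergences. A telescoping identity for a product of independent factors replaces all the empirical process theory behind the original proof. The argument applies in every dimension, to signed and discontinuous kernels of bounded variation. We also repair two points of the printed statement, and show by examples that it is false without the repairs.
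\end{abstract}

\tableofcontents

\section{Introduction}

A divergence expresses by one number how far a distribution lies from another. The R\'enyi and Tsallis divergences, which are used in testing, classification and image registration, are both functions of the integral $\int f^\alpha g^{1-\alpha}$. When $f$ is known only through a sample, it is natural to replace it by a kernel estimator. Since the bandwidth is usually chosen from the same sample, one needs error bounds that hold for a whole interval of bandwidths at once.

For a deterministic bandwidth, kernel estimators of these divergences were studied by Krishnamurthy et al.\ \cite{KKPW} and by Singh and P\'oczos \cite{SP}. Bouzebda and Elhattab \cite{BE} proved uniformity in the bandwidth for Shannon's entropy, and Dhaker, Ngom, Mendy and Deme \cite[Theorem 1]{DNMD} did so for divergences. The probabilistic content of their proof is the supremum norm bound of Einmahl and Mason \cite[Theorem 1]{EM}. That bound rests on Talagrand's inequality, on a moment inequality for classes with polynomial covering numbers, and on blocking in both the sample size and the bandwidth. To apply it, one must also know that kernels of bounded variation generate such classes. Recently, Portier \cite{Por} obtained a supremum norm bound with a factor $\log n$ by a lighter method, based on symmetrization and shatter coefficients. His application concerns nonnegative, piecewise monotone kernels on the line.

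Our aim is to prove the theorem of \cite{DNMD} with none of these tools. We rely on three observations.
\begin{itemize}
\item The divergence is an integral in $x$, so no supremum over $x$ is needed. Only the real parameter $h$ remains.
\item For fixed $x$, the exponential of the kernel sum is a product of $n$ independent functions of $h$ of bounded variation. By telescoping, the supremum over $h$ costs only a factor $O(n)$ in the bound on its expectation.
\item This leads to a factor $\log n$ in place of $\log(1/h)\vee\log\log n$, and the difference is absorbed by the bias term already present in the rate.
\end{itemize}
From probability theory we use only the inequalities of Jensen and Markov and the Borel--Cantelli lemma.

The separate devices are classical. The study of the integrated error of a kernel estimator is the point of view of Devroye \cite{Dev}. Controlling a supremum over one parameter through total variation is familiar from Davies \cite{Dav}. Exchanging factors one at a time is Lindeberg's device, and our exponential moment estimate is the one behind Bernstein's inequality. From \cite{DNMD} we keep the use of the H\"older continuity of $t\mapsto t^\alpha$ together with the integrability of $g^{1-\alpha}$.

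Section \ref{sec:def} defines the estimators, Section \ref{sec:main} states the results, and Section \ref{sec:rem} discusses their scope. The proofs are in Section \ref{sec:proof}.

\section{Divergence Measures and Estimation}\label{sec:def}

Fix $\alpha\in(0,1)$ and two probability densities $f,g$ on $\R^d$, $d\ge1$. Put
\[
\D_\alpha(f,g)=\int_{\R^d}f^\alpha(x)g^{1-\alpha}(x)\,dx .
\]
The Tsallis and R\'enyi divergences are
\begin{equation}\label{div}
\D^T_\alpha(f,g)=\frac{\D_\alpha(f,g)-1}{\alpha-1},\qquad
\D^R_\alpha(f,g)=\frac{\log \D_\alpha(f,g)}{\alpha-1}.
\end{equation}
As in \cite{DNMD}, the density $g$ is known, and we assume throughout that $G:=\int g^{1-\alpha}(x)\,dx$ is finite. Thus
\[
\mu(dx)=G^{-1}g^{1-\alpha}(x)\,dx
\]
is a probability measure. The conditions of \cite{DNMD} on the measurable kernel $K:\R^d\to\R$ are the following.
\begin{itemize}
\item[]\textbf{(K.1)} $K$ has bounded variation on $\R^d$, in the sense of Hardy and Krause.
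\item[]\textbf{(K.2)} $K$ is right continuous.
\item[]\textbf{(K.3)} $\kappa:=\sup_u|K(u)|<\infty$.
\item[]\textbf{(K.4)} $K$ is Lebesgue integrable, with $\int K(u)\,du=1$.
\end{itemize}
We shall not need (K.2). Let us spell out (K.1). Consider a finite product grid $\Gamma\subset\R^d$ with lowest corner $a$. For $z\in\Gamma$, let $c_z$ be the mixed backward difference of $K$ at $z$ along the grid, taken in those coordinates $j$ for which $z_j>a_j$. In particular $c_a=K(a)$. Summing the differences recovers $K$:
\begin{equation}\label{grid}
K(p)=K(a)+\sum_{z\in\Gamma\setminus\{a\}}c_z\,\mathbf 1\{p\ge z\},\qquad p\in\Gamma,
\end{equation}
where $p\ge z$ is meant coordinatewise. Condition (K.1) says that, for some $V<\infty$,
\begin{equation}\label{HK}
\sum_{z\in\Gamma\setminus\{a\}}|c_z|\le V\qquad\text{for every grid }\Gamma .
\end{equation}
For $d=1$ this is ordinary bounded variation. Some authors anchor the definition at the highest corner, which changes the variation by a factor of at most $2^d-1$; see \cite[Section 2]{AD}.

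Let $X_1,X_2,\dots$ be independent with density $f$. For $h>0$ set
\begin{equation}\label{kde}
K_h(u)=\frac1hK\Big(\frac{u}{h^{1/d}}\Big),\qquad
\hf(x)=\frac1n\sum_{i=1}^nK_h(x-X_i).
\end{equation}
Here $h$ is the volume of the window, as in \cite{EM}. Given positive thresholds $\gamma_n\downarrow0$, the plug-in estimator is
\begin{equation}\label{est}
\hD_\alpha(\hf,g)=\int_{\{\hf\ge\gamma_n\}}\hf^{\,\alpha}(x)\,g^{1-\alpha}(x)\,dx .
\end{equation}
Substituting it in \eqref{div} defines $\hD^T_\alpha(\hf,g)$ and $\hD^R_\alpha(\hf,g)$. We denote the random part of the error of $\hf$ and its bias by
\[
\Delta_n(h)=\int\big|\hf-\E\hf\big|\,d\mu,\qquad
b(h)=\big\|\E\hf-f\big\|_\infty=\|K_h*f-f\|_\infty .
\]

\section{Main Results}\label{sec:main}

The first lemma controls the random part.

\begin{Lem}\label{lem1}
Assume \textup{(K.1)}, \textup{(K.3)} and \textup{(K.4)}, and let $f$ be bounded. There is a constant $C$ such that, with probability $1$, for all large $n$,
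\begin{equation}\label{stoch}
\Delta_n(h)\le C\sqrt{\frac{\log n}{nh}}\qquad\text{for all }h\in\Big[\frac{\log n}{n},1\Big].
\end{equation}
\end{Lem}

The second lemma is deterministic.

\begin{Lem}\label{lem2}
Assume \textup{(K.3)} and \textup{(K.4)}, and let $f$ be bounded and Lipschitz with constant $L$. For all $n\ge1$ and $h>0$,
\begin{equation}\label{det}
\big|\hD_\alpha(\hf,g)-\D_\alpha(f,g)\big|\le G\,\big(\Delta_n(h)+b(h)+\gamma_n\big)^\alpha
\end{equation}
and
\begin{equation}\label{bias}
b(h)\le\int|K(u)|\min\big(\|f\|_\infty,\,Lh^{1/d}|u|\big)\,du .
\end{equation}
\end{Lem}

Together they give the main theorem.

\begin{Theo}\label{theo1}
Assume \textup{(K.1)--(K.4)}, and let $f$ be a bounded Lipschitz density. Let $0<h_n'\le h_n''$ satisfy $h_n''\to0$ and $nh_n'/\log n\to\infty$. Put
\[
\rho_n=\Big(\frac{\log(1/h_n')\vee\log\log n}{nh_n'}\Big)^{\alpha/2}\vee\gamma_n^\alpha\vee(h_n'')^{\alpha/d},
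\qquad b_n=\sup_{h_n'\le h\le h_n''}b(h).
\]
Then, with probability $1$,
\begin{equation}\label{general}
\sup_{h_n'\le h\le h_n''}\big|\hD_\alpha(\hf,g)-\D_\alpha(f,g)\big|=O(\rho_n\vee b_n^\alpha),
\end{equation}
and this supremum tends to $0$. If $b_n=O((h_n'')^{1/d})$, which is the case whenever $\int|u|\,|K(u)|\,du<\infty$, then with probability $1$
\begin{equation}\label{rate}
\sup_{h_n'\le h\le h_n''}\big|\hD_\alpha(\hf,g)-\D_\alpha(f,g)\big|=O(\rho_n).
\end{equation}
\end{Theo}

\begin{Coro}\label{coro1}
Under the same assumptions, the conclusions of Theorem \ref{theo1} hold for $\hD^T_\alpha(\hf,g)-\D^T_\alpha(f,g)$.
\end{Coro}

\begin{Coro}\label{coro2}
If moreover $\D^R_\alpha(f,g)$ is finite, they hold for $\hD^R_\alpha(\hf,g)-\D^R_\alpha(f,g)$.
\end{Coro}

All these statements are proved in Section \ref{sec:proof}.

The rate \eqref{rate} and the convergence to $0$ are the two conclusions of \cite[Theorem 1]{DNMD}. Our statement departs from the printed one at two points, and at each of them the printed one is false.

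The first point is the normalization. The estimator is written in \cite{DNMD} as $(nh^d)^{-1}\sum_iK((x-X_i)/h)$, whereas the bandwidth condition and the rates are taken from \cite{EM} and belong to \eqref{kde}. The two conventions agree for $d=1$. In general the printed estimator is $\widehat f_{n,h^d}$, so Theorem \ref{theo1} covers it once $h_n'$ and $h_n''$ are replaced by their $d$-th powers in the hypotheses and the rate. Without this change, even consistency fails.

\begin{Exa}
Let $d\ge2$, $K=\mathbf 1_{[0,1)^d}$, $f(x)=g(x)=\prod_j(1-|x_j|)_+$, $h_n'=n^{-3/4}$ and $h_n''=2h_n'$. At $h=h_n'$, the printed estimator is a probability density that vanishes outside a set $S$ of volume at most $nh^d\le n^{-1/2}$. By H\"older's inequality, the estimate of $\D_\alpha(f,g)=1$ is at most $(\int_Sg)^{1-\alpha}\le n^{-(1-\alpha)/2}$, which tends to $0$.
\end{Exa}

The second point is the bias. The proof in \cite{DNMD} uses $b_n=O((h_n'')^{1/d})$ without any condition on the tails of $K$. Neither this estimate nor \eqref{rate} follows from (K.1)--(K.4) alone.

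\begin{Exa}
Let $d=1$, $K(u)=\frac14(1+|u|)^{-3/2}$, $f(x)=(1-|x|)_+$ and $g(x)=f(x-3)$, so that $\D_\alpha(f,g)=0$. Almost surely $|x-X_i|\le5$ for all $x\in[2,4]$. On this interval, for $h\le1$,
\[
\hf(x)\ge\frac1{4h}\Big(1+\frac5h\Big)^{-3/2}\ge\frac{\sqrt h}{60}.
\]
Take $h_n'=n^{-1/3}$, $h_n''=2h_n'$ and $\gamma_n=1/n$. For large $n$ the error at $h=h_n'$ is at least $60^{-\alpha}G\,n^{-\alpha/6}$, while $\rho_n=O((\log n)^{\alpha/2}n^{-\alpha/3})$.
\end{Exa}

Theorem \ref{theo1} thus gives the rate of \cite{DNMD} in every case where the bias estimate used there is valid. It gives consistency with no extra condition on $K$.

\section{Concluding remarks and future works}\label{sec:rem}

The proof yields slightly more than the theorem. The term $\log\log n$ may be deleted from $\rho_n$, by \eqref{logs} below. The event in Lemma \ref{lem1} does not depend on the threshold, and \eqref{det} holds for every threshold. Hence the conclusions are also uniform over all thresholds in $[0,\gamma_n]$, a question raised in \cite[Section 4]{DNMD}. Finally, (K.1) serves only to bound the variation of $K$ along rays from the origin, so the proof also covers radial kernels whose profile has bounded variation.

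Lemma \ref{lem1} is weaker than the theorem of Einmahl and Mason. It bounds an integral rather than a supremum, and its logarithmic factor is larger for slowly decreasing bandwidths. The simplification comes from the fact that this weaker bound already gives the full rate. We have not treated the separate result \cite[Theorem 2]{DNMD} on limiting constants for smooth, compactly supported densities. A natural next question is whether the telescoping argument extends to matrix bandwidths.

\section{Proofs of main results}\label{sec:proof}

For a real function $\varphi$ on a set $T\subset\R$, let $\TV(\varphi)$ be the supremum of $\sum_k|\varphi(t_k)-\varphi(t_{k-1})|$ over all $t_0<\dots<t_m$ in $T$.

\medskip\noindent\textbf{Proof of Lemma \ref{lem1}.}

\smallskip\noindent\underline{Step 1: a product inequality.}
Let $U_1,\dots,U_n$ be independent nonnegative random functions on a countable set $T\subset\R$. Suppose that $\E U_i(t)\le1$ for all $i$ and $t$, and that $\TV(U_i)\le v$ for all $i$, where $v$ is a constant. We claim that $\Pi=U_1\cdots U_n$ satisfies
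\begin{equation}\label{product}
\E\sup_{t\in T}\Pi(t)\le1+nv .
\end{equation}
By monotone convergence we may take $T=\{t_0<\dots<t_m\}$. In the identity
\[
\Pi(t)-\Pi(s)=\sum_{i=1}^n\big(U_i(t)-U_i(s)\big)\prod_{j<i}U_j(t)\prod_{j>i}U_j(s),
\]
the $n$ factors of each term are independent. Therefore $\E|\Pi(t)-\Pi(s)|\le\sum_i\E|U_i(t)-U_i(s)|$, and
\[
\E\max_k\Pi(t_k)\le\E\Pi(t_0)+\sum_{k=1}^m\E|\Pi(t_k)-\Pi(t_{k-1})|\le1+\sum_{i=1}^n\E\,\TV(U_i)\le1+nv .
\]

\smallskip\noindent\underline{Step 2: variation in the bandwidth.}
For every $u\in\R^d$, the function $h\mapsto K(u/h^{1/d})$ has variation at most $2V$ on $(0,\infty)$. Indeed, given $h_0<\dots<h_m$, apply \eqref{grid} on a grid containing all the points $u/h_k^{1/d}$. The orthant $\{p\ge z\}$ is convex, so its indicator changes value at most twice along a ray. The claim follows from \eqref{HK}.

\smallskip\noindent\underline{Step 3: an exponential moment at a fixed point.}
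Fix $n\ge3$, $x\in\R^d$ and a sign $\pm$. Let $T_n$ be the set of rationals in $[(\log n)/n,1]$. For $h\in T_n$ put
\[
Y_i(h)=\pm\sqrt{\frac{\log n}{nh}}\;K\Big(\frac{x-X_i}{h^{1/d}}\Big),\qquad \xi_i(h)=Y_i(h)-\E Y_i(h),
\]
so that
\begin{equation}\label{sum}
\sum_{i=1}^n\xi_i(h)=\pm\sqrt{nh\log n}\,\big(\hf(x)-\E\hf(x)\big).
\end{equation}
The square root in $Y_i$ is monotone in $h$ and lies in $[0,1]$. Hence $|Y_i|\le\kappa$ and, by Step 2, $\TV(Y_i)\le2V+\kappa$. Both bounds pass to $\E Y_i$, so
\[
|\xi_i|\le2\kappa,\qquad \TV(e^{\xi_i})\le e^{2\kappa}\,\TV(\xi_i)\le e^{2\kappa}(4V+2\kappa)=:v .
\]
Next, $\|K\|_2^2\le\kappa\|K\|_1<\infty$, and a change of variables gives
\[
\E\xi_i(h)^2\le\E Y_i(h)^2=\frac{\log n}{n}\int K^2(u)f(x-h^{1/d}u)\,du\le\|f\|_\infty\|K\|_2^2\,\frac{\log n}{n}.
\]
Set $A=e^{2\kappa}\|f\|_\infty\|K\|_2^2$. Since $e^y\le1+y+e^{2\kappa}y^2$ for $|y|\le2\kappa$, we get
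\[
\E e^{\xi_i(h)}\le1+A\,\frac{\log n}{n}\le n^{A/n}.
\]
Thus \eqref{product} applies to $U_i=n^{-A/n}e^{\xi_i}$. Using \eqref{sum} and adding the bounds for the two signs, we obtain
\begin{equation}\label{expmom}
\E e^{W_n(x)}\le2(1+nv)\,n^A,\qquad\text{where }\ 
W_n(x)=\sup_{h\in T_n}\sqrt{nh\log n}\,\big|\hf(x)-\E\hf(x)\big| .
\end{equation}

\smallskip\noindent\underline{Step 4: integration.}
The constants $A$ and $v$ depend on neither $x$ nor $n$. By the inequalities of Markov and Jensen, Tonelli's theorem and \eqref{expmom},
\[
\mathrm P\Big(\int W_n\,d\mu>(A+3)\log n\Big)\le n^{-A-3}\int\E e^{W_n(x)}\,\mu(dx)\le\frac{2(1+nv)}{n^3}.
\]
This is summable. By the Borel--Cantelli lemma, almost surely $\int W_n\,d\mu\le(A+3)\log n$ for all large $n$. This gives \eqref{stoch} for all $h\in T_n$, with $C=A+3$.

Finally, dilations are continuous in $L^1(dx)$, so $h\mapsto\hf-\E\hf$ is continuous into $L^1(dx)$ for every sample. Each $h\in[(\log n)/n,1]$ is therefore the limit of a sequence in $T_n$ along which these functions converge almost everywhere to $\hf-\E\hf$. Fatou's lemma extends \eqref{stoch} to $h$. \hfill$\square$

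\medskip\noindent\textbf{Proof of Lemma \ref{lem2}.}
For $y\in\R$ and $t,\gamma\ge0$,
\[
\big|y_+^\alpha\,\mathbf 1\{y\ge\gamma\}-t^\alpha\big|\le(|y-t|+\gamma)^\alpha .
\]
If $y\ge\gamma$, this follows from $|y^\alpha-t^\alpha|\le|y-t|^\alpha$. If $y<\gamma$, it follows from $t\le|y-t|+\gamma$. Take $y=\hf(x)$, $t=f(x)$ and $\gamma=\gamma_n$, and integrate against $G\mu$. By Jensen's inequality,
\[
\big|\hD_\alpha(\hf,g)-\D_\alpha(f,g)\big|\le G\Big(\int|\hf-f|\,d\mu+\gamma_n\Big)^\alpha .
\]
The triangle inequality now gives \eqref{det}. The bound \eqref{bias} follows from
\[
\E\hf(x)-f(x)=\int K(u)\big(f(x-h^{1/d}u)-f(x)\big)\,du ,
\]
which holds by (K.4). \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{theo1}.}
For large $n$ we have $[h_n',h_n'']\subset[(\log n)/n,1]$. By Lemmas \ref{lem1} and \ref{lem2}, almost surely for all large $n$,
\begin{equation}\label{almost}
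\sup_{h_n'\le h\le h_n''}\big|\hD_\alpha(\hf,g)-\D_\alpha(f,g)\big|\le G\bigg(C\sqrt{\frac{\log n}{nh_n'}}+b_n+\gamma_n\bigg)^\alpha .
\end{equation}
By \eqref{bias} and dominated convergence, $b_n\to0$. Hence the right side tends to $0$.

For $0<h\le1$, the inequality $\log y\le y$ gives
\[
\log n=\Big(1+\frac2d\Big)\log\frac1h+\log\big(nh^{1+2/d}\big)\le3\log\frac1h+nh^{1+2/d}.
\]
Take $h=h_n'$, divide by $nh_n'$ and take square roots. Since $h_n'\le h_n''$,
\begin{equation}\label{logs}
\sqrt{\frac{\log n}{nh_n'}}\le\sqrt{\frac{3\log(1/h_n')}{nh_n'}}+(h_n'')^{1/d}.
\end{equation}
Inserting this in \eqref{almost} proves \eqref{general}, and hence \eqref{rate} when $b_n=O((h_n'')^{1/d})$. The last condition holds if $K$ has a finite first absolute moment, because \eqref{bias} gives $b_n\le L(h_n'')^{1/d}\int|u|\,|K(u)|\,du$. \hfill$\square$

\medskip\noindent\textbf{Proof of Corollary \ref{coro1}.}
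By \eqref{div}, the error of $\hD^T_\alpha$ is that of $\hD_\alpha$ divided by $\alpha-1$. \hfill$\square$

\medskip\noindent\textbf{Proof of Corollary \ref{coro2}.}
Here $D:=\D_\alpha(f,g)>0$. By Theorem \ref{theo1}, almost surely for all large $n$, we have $\hD_\alpha(\hf,g)\ge D/2$ for all $h\in[h_n',h_n'']$. The logarithm is Lipschitz on $[D/2,\infty)$, and the result follows from \eqref{div}. \hfill$\square$

\end{document}
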